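# Stochastic Pauli-path optimization: global convergence near stabilizer Hamiltonians and a mean-field barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic Pauli-path simulator (SPPS) of Zhang et al. trains quantum circuits classically, using unbiased gradients. It is known to reach a stationary point, but its cost bound is typically exponential in the number $n$ of qubits. We prove that it reaches the ground-state energy in nearly linear time for every weak local perturbation of a paramagnet, a cluster state, a toric code, or any other lattice stabilizer Hamiltonian with local topological order. On an ansatz that does not depend on the perturbation, clipped gradient descent attains error $\epsilon$ per qubit in $O(\log(1/\epsilon))$ steps, independently of $n$. SPPS performs the whole optimization in time $n\,\mathrm{poly}(1/\epsilon,\log n)$. We also prove an unconditional limitation. For spin glasses of degree $D$, every circuit that beats all product states by an extensive energy has importance weights with second moment $\exp(\Omega((D/\log n)^{1/3}))/D$, whatever its ansatz and depth.

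## I. Introduction

Pauli propagation estimates observables of circuits that are too entangled for other classical methods. Its guarantees mostly concern fixed circuits with little magic [2], random circuits [3], or parameter regions that shrink as the circuit grows [4]. An optimizer produces correlated angles and soon leaves such regions.

Zhang et al. [1] introduced SPPS to follow the optimizer. They proved that its gradients are unbiased and that it finds an approximate stationary point. The number of samples is proportional to the largest value along the trajectory of

$$\kappa(\theta)=\prod_j\bigl(1+|\sin2\theta_j|\bigr).$$

This leaves two gaps. First, $\kappa$ is exponential in $n$ even for a slightly tilted product state. Second, a stationary point can have poor energy, and training is NP-hard in general [5,6]. The question behind their experiments is therefore open:

*Can SPPS provably solve a many-body ground-state problem at scale?*

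Our contributions are as follows.

(i) We prove that a variational quantum eigensolver (VQE) converges to the true ground-state energy in a size-independent neighborhood of every lattice stabilizer Hamiltonian with local topological order (Theorem 1). Nothing is assumed about expressivity, curvature or initial overlap.

(ii) We prove that SPPS carries out this optimization in nearly linear time (Corollary 1).

(iii) We prove that on high-degree spin glasses, no ansatz with polynomial sampling overhead improves extensively on mean-field theory (Theorem 2). On an explicit family, truncated propagation does improve on it (Corollary 2).

## II. Preliminary

**Pauli paths.** Moving all Clifford gates into the input, we write a circuit as $U=R_1\cdots R_L$ acting on a stabilizer state $|\phi\rangle$. Here $R_j=e^{-i\theta_jg_j/2}$ and $g_j$ is a Pauli string. The objective is $E(\theta)=\langle\phi|U^\dagger HU|\phi\rangle$. Conjugation by $R_j$ fixes a string $Q$ that commutes with $g_j$. Otherwise

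$$R_j^\dagger QR_j=\cos\theta_j\,Q+\sin\theta_j\,ig_jQ.$$

Applying this for $j=1,\dots,L$ gives $U^\dagger PU=\sum_\omega\Psi_\omega P_\omega$. A path $\omega$ records the choice at each branching, and $\Psi_\omega$ is the product of the chosen sines and cosines. "Earlier" always refers to the index $j$.

**SPPS and its overhead.** For each Pauli term of $H$, SPPS samples a path. It takes the sine branch with probability

$$\frac{|\sin\theta_j|+a}{|\cos\theta_j|+|\sin\theta_j|+2a},$$

where $a\ge0$ is a smoothing parameter. The gradient sample is $\nabla\Psi_\omega\,\langle\phi|P_\omega|\phi\rangle/\Pr(\omega)$.

Let $\kappa_\omega$ be the product defining $\kappa$, restricted to the gates at which $\omega$ branches. At $a=0$ the squared importance weight $(\Psi_\omega/\Pr(\omega))^2$ equals $\kappa_\omega$. We call its mean the *overhead* of $P$:

$$\bar\kappa(P)=\mathbb E\,\kappa_\omega=\sum_\omega|\Psi_\omega|\sqrt{\kappa_\omega}\le\kappa(\theta).\tag{1}$$

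The overhead ignores gates outside the light cone and discounts gates that are rarely reached.

**Stabilizer Hamiltonians.** Place the qubits on a connected graph whose balls of radius $R\ge1$ have at most $c_0R^d$ vertices. The *size* of a Pauli string is the least number of vertices in a connected set containing its support. Let

$$H=H_0+V,\qquad H_0=-\sum_bS_b,\qquad V=\sum_Pv_PP,\qquad |v_P|\le\lambda.\tag{2}$$

All strings have size at most $q$. The *checks* $S_b$ are distinct, commute, and fix a stabilizer state $|\phi\rangle$. We assume the stabilizer form of local topological order [15]:

**(TQO)** A Pauli string of diameter at most $R$, with $1\le R\le\ell_*$, that commutes with all checks is, up to sign, a product of checks within distance $c_0R$ of its support.

Paramagnets and cluster states satisfy this at all scales. Toric codes satisfy it with $\ell_*$ proportional to the side length.

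**Related works.** Earlier convergence theorems for VQE assume overparameterization [7], local surjectivity [8], or control of the variational metric along an adiabatic path [9]. Warm-start results bound gradient variances [10]. To our knowledge, Theorem 1 is the first to derive convergence, with polynomially many parameters and a size-independent number of steps, from assumptions on a generic interacting Hamiltonian alone.

Computing perturbative ground energies by other means is not new [13,14,16]. Our ansatz is related to the perturbative ansätze of Herasymenko and O'Brien [11], and the use of residuals and energy denominators appears in [12]. We adapt a norm from Kirkwood–Thomas expansions [13,14] and the relative-boundedness argument of [15].

Circuit lower bounds are known for dense random Hamiltonians [17,18], and depth lower bounds are known for stabilizer inputs [19]. Small overhead restricts neither depth nor gate count, so Theorem 2 needs a compression lemma. Its other ingredients are a net argument as in [17], conditioning as in [20], and random rounding of angles as in [21].

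## III. SPPS reaches the ground state near stabilizer Hamiltonians

### A. Ansatz and optimizer

A *class* $\sigma$ is a Pauli string modulo phases and the stabilizer group of $|\phi\rangle$. Choose a Hermitian representative $X_\sigma$ of least size, and let $\ell_\sigma$ be that size plus $q$. Let $\partial\sigma$ be the set of checks that $X_\sigma$ anticommutes with, or *violates*.

Let $\Sigma_k$ consist of the nontrivial classes with $\ell_\sigma\le k$, where $k\le\ell_*$. Each has $\partial\sigma\ne\emptyset$ by (TQO). Pick $b\in\partial\sigma$ and put $Y_\sigma=iX_\sigma S_b$.

The ansatz has one rotation about $X_\sigma$ and one about $Y_\sigma$ for each $\sigma\in\Sigma_k$. They are indexed in order of nondecreasing $\ell_\sigma$, so the longest generators act first on the input. There are $ne^{O(k)}$ gates.

Combine the two angles and the two derivatives of each class into

$$z_\sigma=\theta_{Y_\sigma}-i\theta_{X_\sigma},\qquad G_\sigma=\frac{\partial E}{\partial\theta_{Y_\sigma}}-i\frac{\partial E}{\partial\theta_{X_\sigma}}.$$

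The optimizer works in the region $\mathcal B=\{z:|z_\sigma|\le\beta e^{-\mu\ell_\sigma}\text{ for all }\sigma\}$. Its update is

$$z_\sigma\leftarrow\operatorname{clip}\bigl(z_\sigma-\eta\,\widehat G_\sigma/|\partial\sigma|\bigr).\tag{3}$$

Here $\widehat G$ estimates $G$, and clip projects onto the allowed disc.

### B. Theoretical analysis

**Theorem 1.** There are positive constants $\lambda_0,\beta,\mu,C$, depending only on $c_0,d,q$, with the following property. Let $H$ be as in Eq. (2) with $\lambda\le\lambda_0$. Let $\epsilon\in(0,1/2)$, and assume (TQO) with $\ell_*\ge C\log(n/\epsilon)$. Take $k=\ln(1/\epsilon)+O(1)$ sufficiently large and $\eta\in(0,1]$.

Run Eq. (3) from any point of $\mathcal B$, with $|\widehat G_\sigma-G_\sigma|\le e^{-\mu k}$ at each step. Then for all $t\ge C\eta^{-1}\log(1/\epsilon)$,

$$E(z^{(t)})\le\lambda_{\min}(H)+\epsilon n.$$

If $H_0$ has a unique ground state, the trained state also has fidelity at least $1-\epsilon n$ with every ground state of $H$.

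The initial point may be zero or a random small-angle point. The theorem applies equally to exact, measured and simulated gradients.

**Corollary 1.** Throughout $\mathcal B$, every term of $H$ has $\bar\kappa=O(1)$. SPPS with $a=\beta e^{-\mu k}$ and median-of-means averaging supplies the gradients required by Theorem 1. At $\eta=1$, the whole optimization succeeds with probability $1-\delta$ in expected time

$$n\,\mathrm{poly}\bigl(1/\epsilon,\log(n/\delta)\bigr).$$

Thus inverse-polynomial total energy error is reached in polynomial time.

The main difficulty comes from strings. A generator of length $\ell$ may violate only two checks while interacting with order $\ell$ perturbation terms, so its restoring force does not dominate. We show that the interactions away from its endpoints sum to multiples of the residuals of shorter generators. These residuals vanish as the optimization converges.

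## IV. A mean-field barrier for every ansatz

On any $D$-regular graph with $n$ vertices, consider

$$H=\sum_iF_i+\frac1{\sqrt D}\sum_{\{i,j\}}J_{ij}K_{ij}.\tag{4}$$

The one- and two-qubit Hermitian operators $F_i,K_{ij}$ are fixed and have norm at most one. The $J_{ij}$ are independent uniform signs. Let $E_{\rm prod}$ be the least energy of a product state.

For a circuit, let $M$ be the largest overhead of any $X_i$, any $Z_i$, or any Pauli string occurring in an $F_i$ or $K_{ij}$.

**Theorem 2.** There is an absolute constant $C$ such that, with probability at least $1-2^{-n}$, every $n$-qubit circuit of Clifford gates and Pauli rotations, on every stabilizer input, satisfies

$$E(\theta)\ge E_{\rm prod}-Cn\left(\frac{\log^3(2DM)\,\log n}{D}\right)^{1/6}.$$

The circuit may depend on $J$. Polynomial overhead therefore gives no extensive gain over product states once $D/\log^4n\to\infty$. Such a gain is nevertheless available.

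**Corollary 2.** On disjoint copies of the complete bipartite graph of degree $D\ge C\log n$, let

$$H=-\sum_iZ_i+\frac1{3\sqrt D}\sum_{\{i,j\}}J_{ij}X_iX_j.$$

The following hold with probability $1-o(1)$.

1. $E_{\rm prod}=-n$. Every circuit with energy at most $-n-n/80$ has $\log(2DM)=\Omega((D/\log n)^{1/3})$.
2. One gradient step on a layer of commuting rotations reaches that energy, with $M\le e^{\sqrt D/3}$.
3. On that layer, propagation truncated at Pauli weight two gives exact energies and gradients at all angles.

Ref. [1] exhibits circuits on which truncation misleads the optimizer. Here truncation is exact, while no change of ansatz gives SPPS small overhead at the same energy.

## V. Conclusion

SPPS solves the ground-state problem near lattice stabilizer Hamiltonians, including topologically ordered ones, in nearly linear time. On high-degree spin glasses, polynomial overhead confines it to mean-field energy densities.

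Both results have limits. The threshold $\lambda_0$ is small and unoptimized, so Theorem 1 does not explain the critical-point experiments of [1]. Theorem 2 allows no ancillas. It bounds the importance weights, which control the input-independent analysis of [1]. It does not bound the variance for a particular input, or methods that merge paths [22].

## Appendix A: More preliminaries

In Apps. A–C, the constants $C$ and $A$ depend only on $c_0,d,q$ and may grow from line to line. A constant $C_\mu$ may also depend on $\mu$. We choose $\mu$ large, then $\beta$ small, and set $\lambda_0=\beta^2$.

For a gate $g\in\{X_\sigma,Y_\sigma\}$, write $\ell_g=\ell_\sigma$ for its *length* and $\partial g=\partial\sigma$. Its size is at most $\ell_g$. A string of size $s$ violates at most $Cs$ checks, and its class has length at most $s+q$. The vectors $|\sigma\rangle=X_\sigma|\phi\rangle$, over all classes, form an orthonormal basis, and $Y_\sigma|\phi\rangle=i|\sigma\rangle$.

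If the class of a Hermitian string $Q$ is trivial or lies in $\Sigma_k$, let $\bar Q\in\{\pm I,\pm X_\sigma,\pm Y_\sigma\}$ be determined by $\bar Q|\phi\rangle=Q|\phi\rangle$.

**Lemma 1.** Suppose such a $Q$ is supported in a connected set of at most $s$ vertices, with $q\le s\le k$. Then $Q=\bar QT$, where $T$ commutes with $Q$ and is a product of checks within distance $Cs$ of that set.

*Proof.* The string $T=\bar QQ$ fixes $|\phi\rangle$. It is therefore Hermitian and commutes with all checks. Hermiticity implies that $Q$ and $\bar Q$ commute. Either $\bar Q=\pm I$, or $Q$ and $\bar Q$ violate a common check. Hence $T$ has diameter at most $Cs\le\ell_*$, and (TQO) applies. ∎

**Clusters.** Write conjugation by gate $g$ as $1+\mathcal K_g$. The map $\mathcal K_g$ vanishes on commuting strings, and otherwise

$$\mathcal K_g(Q)=(\cos\theta_g-1)Q+\sin\theta_g\,igQ.$$

A *cluster* consists of a term of $H$, called its root, and gates $g_1<\dots<g_m$. Each gate anticommutes with the current string and comes with a choice of one summand. The size of the cluster is $s=q+\sum_i\ell_{g_i}$. Its root and gates lie in a connected set of at most $s$ vertices.

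We denote both a cluster and its resulting string by $Q$. Separating the checks with $m=0$ gives

$$\tilde H:=U^\dagger HU=H_0+\sum_Qc_QQ,\qquad |c_Q|\le C_\mu\beta e^{-\mu s}\ \text{ on }\mathcal B.\tag{A1}$$

Indeed, each gate contributes a factor at most $|\theta_g|$, and a root from $V$ contributes at most $\beta^2$.

At most $A^s$ clusters of size $s$ have a given root. To see this, join spanning trees of the connected sets of the root and gates at overlapping vertices. This encodes the cluster by a tree with at most $s$ nodes and boundedly many labels per node. The same count applies when the root is a gate, with its length in place of $q$. Likewise, at most $A^\ell$ gates of length $\ell$ touch a given vertex. We absorb polynomial factors into $A$, and take $\mu$ so large that $Ae^{-\mu/10}\le e^{-3}$.

## Appendix B: Gradient descent converges globally (Proof of Theorem 1)

### 1. Decomposition of the residual

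The *residual* of a nontrivial class is $r_\sigma=\langle\sigma|\tilde H|\phi\rangle$. Vectors below are indexed by $\Sigma_k$, and $\mathcal D$ multiplies coordinate $\sigma$ by $|\partial\sigma|$.

Write $Q<g$ if every gate of $Q$ is earlier than $g$. Grouping the expansion by its last gate gives

$$\tilde H=H+\sum_g\mathcal K_g\Bigl(H_0+\sum_{Q<g}c_QQ\Bigr).$$

Put $Q^g=\bar Q$ if the class of $Q$ is trivial or has length at most $\ell_g/3$. Otherwise put $Q^g=0$. Then

$$\sum_{Q<g}c_QQ=\sum_{Q<g}c_Q(Q-Q^g)-\sum_{Q\not<g}c_QQ^g+\sum_Qc_QQ^g.$$

Up to a multiple of $I$, the last sum is $\sum_{\ell_\tau\le\ell_g/3}(\operatorname{Re}r_\tau\,X_\tau+\operatorname{Im}r_\tau\,Y_\tau)$. It follows that

$$r=\mathcal Dz+R(z)+Nr,\qquad R=R^0+R^1+R^2,\tag{B1}$$

where

$$\begin{aligned}
R^0_\sigma&=\langle\sigma|V|\phi\rangle+|\partial\sigma|\,(\sin\theta_{Y_\sigma}-i\sin\theta_{X_\sigma}-z_\sigma),\\
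R^1_\sigma&=\sum_g\sum_{Q<g}c_Q\langle\sigma|\mathcal K_g(Q-Q^g)|\phi\rangle,\\
R^2_\sigma&=-\sum_g\sum_{Q\not<g}c_Q\langle\sigma|\mathcal K_g(Q^g)|\phi\rangle,\\
(Nx)_\sigma&=\sum_g\sum_{\ell_\tau\le\ell_g/3}\langle\sigma|\mathcal K_g(\operatorname{Re}x_\tau\,X_\tau+\operatorname{Im}x_\tau\,Y_\tau)|\phi\rangle.
\end{aligned}$$

**Lemma 2.** Consider a nonzero term indexed by $(g,Q)$. Let $Q$ have size $s$ and class $\tau$, and put $u=s+\ell_g$. Then $\sigma$ is either $\tau$ (cosine summand) or the class of $gQ$ (sine summand). Moreover:

(a) In $R^1_\sigma$, we have $\ell_\sigma\le u+2q$. The root lies within distance $Cs$ of a check in $\partial g$ and of a check in $\partial\sigma$.

(b) In $R^2_\sigma$, the cluster contains a gate of length at least $\ell_g$, and $\ell_\sigma\le5\ell_g/3\le5u/6$. The root and $g$ lie within distance $Cu$ of every check in $\partial\sigma$.

*Proof.* (a) The gate $g$ overlaps $Q$ or $\bar Q$, which gives the length bound. In the second case $\bar Q$ and $Q$ violate a common check.

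If $s+q>\ell_g/3$, then $\ell_g\le6s$, and all strings involved lie within distance $Cs$ of the root.

Otherwise $Q^g=\bar Q$, and $Q=\bar QT$ by Lemma 1. If $T$ commuted with $g$, then $\mathcal K_g(Q)=\mathcal K_g(\bar Q)T$ and the term would vanish. So $T$ anticommutes with $g$, and hence with $gQ$. Its factors therefore include a check violated by $g$ and a check violated by $gQ$. In the remaining case $\sigma=\tau$, the checks of $\sigma$ touch $Q$.

(b) The first claim follows from the ordering. The string $\bar Q$ overlaps $g$, so $\tau$ is nontrivial and $q\le\ell_\tau\le\ell_g/3$. Thus $\ell_\sigma\le\ell_g+\ell_\tau+q\le5\ell_g/3$. The distance bound follows because $Q$ and $\bar Q$ violate a common check. ∎

### 2. Existence of a target point

**Lemma 3.** Some $z^*\in\mathcal B$ satisfies $\mathcal Dz^*+R(z^*)=0$.

*Proof.* Put $p=3d+6$ and

$$W(\ell)=\ell^pe^{\mu\ell},\qquad \|z\|=\max_b\sum_{\sigma:\,b\in\partial\sigma}W(\ell_\sigma)|z_\sigma|.$$

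The ball $\|z\|\le\beta$ lies in $\mathcal B$. We show that $\|\mathcal D^{-1}R\|\le C_\mu\beta^2$ on it. For small $\beta$, Brouwer's theorem applied to $-\mathcal D^{-1}R$ then gives $z^*$.

The bound for $R^0$ is immediate. By Lemma 2(b),

$$\|\mathcal D^{-1}R^2\|\le C_\mu\beta^2\sum_uA^ue^{-\mu u}W(5u/6)\le C_\mu\beta^2.$$

For $R^1$ we first prove that, for every root $P$,

$$\sum_{Q\text{ rooted at }P}|c_Q|\,(m+4)^p\,s^{2d+3}e^{\mu s}\le C_\mu\beta.\tag{B2}$$

We have $s\le q\prod_i(2\ell_{g_i})$ and $(m+4)^p\le C2^m$. So, up to a factor $C_\mu$, each gate can be assigned the weight

$$y_g=C|\theta_g|\ell_g^{2d+3}e^{\mu\ell_g},$$

which includes the choice of summand. A gate of length $\ell$ touching a vertex $x$ violates one of $C\ell^d$ nearby checks. Therefore

$$\sum_{g\ni x}\ell_gy_g\le C\beta\sum_\ell\ell^{3d+4-p}\le C\beta.$$

A gate $g$ touches at most $\ell_g$ vertices, and all later gates have length at least $\ell_g$. The later gates overlapping $g$ thus have total weight at most $C\beta$. The same bound holds for the gates overlapping the root.

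Give each gate of a cluster a parent that it overlaps, either the root or an earlier gate. By downward induction on the gate index, the total weight of the descendant trees of any node is at most $e^{2C\beta}\le2$. Clusters with $m\ge1$ therefore have total weight at most $e^{2C\beta}-1$. A cluster with $m=0$ has coefficient at most $\beta^2$. This proves Eq. (B2).

In a term of $R^1$, all gates of $Q$ have length at most $\ell_g$. Hence $\ell_\sigma\le(m+4)\ell_g$ and

$$W(\ell_\sigma)\le C_\mu(m+4)^pe^{\mu s}W(\ell_g).$$

The term itself is at most $2|c_Q||\theta_g|$. Fix a check $b$ and a size $s$, and sum over the terms with $b\in\partial\sigma$.

- If $b\in\partial\tau$, there are $Cs^d$ possible roots. By Lemma 2(a), $g$ violates one of $Cs^d$ checks near the root. For each such check, the sum of $W(\ell_g)|\theta_g|$ is at most $2\beta$.
- Otherwise the term is a sine summand with $b\in\partial g$. Then $|\partial g|\le|\partial\sigma|+Cs$, so $1/|\partial\sigma|\le Cs/|\partial g|$. For each $g$ there are $C|\partial g|s^d$ possible roots, and the factors $|\partial g|$ cancel. The sum of $W(\ell_g)|\theta_g|$ is again at most $2\beta$.

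Equation (B2) now gives

$$\|\mathcal D^{-1}R^1\|\le C_\mu\beta^2\sum_s(s^{2d}+s^{d+1})s^{-2d-3}\le C_\mu\beta^2.\qquad∎$$

### 3. The gradient points toward the target

Define $|x|_*=\max_\sigma e^{\mu\ell_\sigma/10}|x_\sigma|$.

**Lemma 4.** For $z\in\mathcal B$ and $\delta=z-z^*$,

$$|\mathcal D^{-1}r|_*\le2|\delta|_*,\qquad |\mathcal D^{-1}G-\delta|_*\le\tfrac12|\delta|_*+e^{-k}.$$

*Proof.* We prove three estimates.

*First, $\mathcal D^{-1}R$ is $C_\mu\beta$-Lipschitz on the convex set $\mathcal B$.* This is clear for $R^0$. For the other terms, differentiate in a direction of unit norm. This replaces the bound $\beta e^{-\mu\ell}$ on one gate factor by $e^{-\mu\ell/10}$. Multiply the result by $e^{\mu\ell_\sigma/10}$.

- In $R^1$, suppose we differentiate the sine summand of $g$. Given $\sigma$ and $Q$, there are at most two choices of $g$. By Lemma 2(a), the term is at most $C_\mu|c_Q|e^{\mu s/10}$, and there are $C|\partial\sigma|s^d$ possible roots. The sum is at most $C_\mu\beta|\partial\sigma|$.
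- In all other terms of $R^1$, a factor $|\theta_g|$ remains. A differentiated gate of $Q$ has length at most $u/2$. Each term is thus at most $C_\mu\beta e^{-0.45\mu u}$, and there are at most $|\partial\sigma|A^u$ terms for each $u$.
- In $R^2$, an undifferentiated gate of length at least $\ell_g$ remains. By Lemma 2(b), each term is at most $C_\mu\beta e^{-\mu u/10}$, and there are at most $A^u$ terms for each $u$.

Dividing by $|\partial\sigma|$ proves the claim.

*Second, $|\mathcal D^{-1}N\mathcal Dx|_*\le C\beta|x|_*$.* Every term has $\ell_\tau\le\ell_g/3$ and $\ell_\sigma\le2\ell_g$, and carries a factor $\beta e^{-\mu\ell_g}$. For fixed $\sigma$ there are at most $A^{\ell_g}$ terms of each length, so the sum converges.

*Third,*

$$|\mathcal D^{-1}(G-r)|_*\le C\beta|\mathcal D^{-1}r|_*+e^{-k}.$$

Let $\hat g$ be $g$ conjugated by all later gates. Direct differentiation gives $\partial E/\partial\theta_g=\operatorname{Im}\langle\phi|\tilde H\hat g|\phi\rangle$. Replacing $\hat g$ by $g$ turns $G_\sigma$ into $r_\sigma$.

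The difference $\hat g-g$ expands into clusters rooted at $g$ whose other gates have total length $u\ge\ell_\sigma$. For each $u$ there are at most $A^u$ of them, each of weight at most $\beta e^{-\mu u}$. A cluster with trivial class contributes no imaginary part. One with nontrivial class $\tau$ contributes at most its weight times $|r_\tau|$, and $\ell_\tau\le3u$.

If $\tau\in\Sigma_k$, then $|r_\tau|\le Cu|\mathcal D^{-1}r|_*$. Otherwise $u>k/3$, and we use $|r_\tau|\le1$. This last bound follows from Eq. (A1): either all clusters of class $\tau$ touch a fixed check, or they all have size above $\ell_*\ge C\log n$. Summing over $u$ gives the third estimate.

By Eq. (B1) and Lemma 3,

$$\mathcal D^{-1}r-\delta=\mathcal D^{-1}\bigl(R(z)-R(z^*)\bigr)+\mathcal D^{-1}Nr.$$

Taking $C_\mu\beta\le1/20$, the three estimates imply the lemma. ∎

### 4. Small residual implies low energy

**Lemma 5.** On $\mathcal B$, with $\Delta=Cn(|z-z^*|_*+e^{-k})$,

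$$\tilde H\succeq E(z)-\Delta+\tfrac12\sum_b(1-S_b).$$

*Proof.* The clusters with $s>k-q$ have total weight at most $ne^{-k}$. For each remaining cluster, Lemma 1 gives

$$\pm(Q-\bar Q)\preceq1-T\preceq\sum_{b\text{ in }T}(1-S_b).$$

By Eq. (A1), the total weight charged to one check is at most $C_\mu\beta\le1/2$.

Up to another error $ne^{-k}$, the sum of $c_Q\bar Q$ over these clusters equals

$$E(z)-\langle\phi|H_0|\phi\rangle+\sum_{\sigma\in\Sigma_k}(\operatorname{Re}r_\sigma\,X_\sigma+\operatorname{Im}r_\sigma\,Y_\sigma).$$

The last sum has norm at most $\sum_\sigma|r_\sigma|\le Cn|\mathcal D^{-1}r|_*$. Now use Lemma 4 and $H_0=\langle\phi|H_0|\phi\rangle+\sum_b(1-S_b)$. ∎

*Proof of Theorem 1.* Clipping does not increase the distance of any coordinate from $z^*$. The gradient error has $|\cdot|_*$-norm at most $e^{-k}$. Lemma 4 therefore gives

$$|z^{(t+1)}-z^*|_*\le(1-\eta/2)\,|z^{(t)}-z^*|_*+2\eta e^{-k}.$$

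Hence $|z^{(t)}-z^*|_*\le2\beta e^{-\eta t/2}+4e^{-k}$. For the stated $k$ and $t$, this makes $\Delta\le\epsilon n$, and Lemma 5 gives the energy bound.

Evaluating Lemma 5 in a ground state of $\tilde H$ shows that its expected number of violated checks is at most $\Delta$. This gives the fidelity bound. ∎

## Appendix C: SPPS runs in nearly linear time (Proof of Corollary 1)

Put $w_g=\beta e^{-\mu\ell_g}\ge a$. At a branching gate, the ratio of amplitude to probability is at most $1+3w_g$, and the sine probability is at most $2w_g$.

A path is determined by its sine gates, which form a cluster of some size $s$. Every branching gate touches this cluster, and $\sum_{g\ni x}w_g\le C\beta$ for each vertex $x$. For small $\beta$ we therefore have

$$\sqrt{\kappa_\omega}\le e^s,\qquad \frac{|\partial_g\Psi_\omega|}{\Pr(\omega)}\le\frac{e^s}{a},\qquad \max\{|\Psi_\omega|,\Pr(\omega)\}\le e^{-\mu(s-q)}.$$

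Summing over clusters gives $\bar\kappa=O(1)$.

Also $|\partial_g\Psi_\omega|\le e^{\mu(k+q)}e^{-\mu s}$, and this derivative vanishes unless the root is within distance $s+k$ of $g$. Sampling each Hamiltonian term once, independently, thus estimates each gradient coordinate without bias and with variance

$$\le a^{-1}e^{\mu(k+q)}\sum_sC(s+k)^dA^se^{(1-\mu)s}=e^{O(k)}.$$

Take means of $e^{O(k)}$ samples and a median of $O(k+\log(n/\delta))$ such means. This gives accuracy $e^{-\mu k}$ for all coordinates and all $O(k)$ steps, with probability $1-\delta$.

To sample a path, it suffices to inspect the $se^{O(k)}$ gates that touch its cluster. For $s\le\ell_*$, its final expectation follows from (TQO) by local linear algebra. Larger paths use the stabilizer tableau. Their probability is at most $e^{-\ell_*}$, which offsets the polynomial cost. The expected time per sample is therefore $e^{O(k)}\mathrm{polylog}(n)$. There are $O(n)$ terms, and $e^{O(k)}=\mathrm{poly}(1/\epsilon)$. ∎

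## Appendix D: Small overhead implies mean-field energy (Proof of Theorem 2)

Constants in this appendix are absolute. For a vertex set $T$, let $H_T$ be the sum of the couplings in Eq. (4) that touch $T$. The matrix Rademacher inequality [23] gives

$$\Pr[\|H_T\|>u]\le2^{n+1}e^{-u^2/(2|T|)}.$$

So, except with probability $2e^{-3n}$,

$$\|H_T\|\le3\sqrt{n|T|}\ \text{ for all }T,\qquad\text{and hence }\|H\|\le4n.\tag{D1}$$

### 1. Compression

**Lemma 6.** Let $K\le n$ be a positive integer and let $\epsilon\in[1/D,1]$. There is a set $\mathcal N$ of states, independent of $J$, with

$$\log|\mathcal N|\le CnK^3\epsilon^{-2}\log n$$

and the following property. If $\|H\|\le4n$ and a circuit has $2DM\le2^K$, then some $\varrho\in\mathcal N$ has $\operatorname{Tr}H\varrho\le E(\theta)+C\epsilon n$.

*Proof.* Reduce all angles to $[-\pi/4,\pi/4]$ by moving Clifford rotations into the input. This only relabels branches and preserves overheads. Discard identity generators.

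Let $\Theta(\omega)$ be the sum of $|\theta_j|$ over the branchings of $\omega$. Concavity gives $\ln(1+|\sin2\theta_j|)\ge0.8|\theta_j|$. Thus, for each string in the definition of $M$,

$$\sum_\omega|\Psi_\omega|e^{0.4\Theta(\omega)}\le M.\tag{D2}$$

The Pauli coefficients of $H$ have absolute sum at most $Cn\sqrt D$.

*Rounding the angles.* Put $\Delta=\epsilon/(20K^2)$. Independently round each $\theta_j$ to an adjacent multiple $x_j$ of $\Delta$, with probabilities such that $\mathbb E\sin(x_j-\theta_j)=0$. Then

$$\mathbb Ee^{ix_j}=(1-\delta_j)e^{i\theta_j},\qquad0\le\delta_j\le2|\theta_j|\Delta,\qquad\Pr[x_j\ne0]\le2|\theta_j|/\Delta.$$

Let $F(\zeta)$ be the path expansion of the energy with an extra factor $1-\zeta\delta_j$ at each branching. Then $F(0)=E(\theta)$, and $F(1)$ is the mean energy of the rounded circuit.

Put $Z=1/(20\Delta)=K^2/\epsilon$. For $\zeta\in[0,Z]$ the extra factors describe dephasing channels, so $|F(\zeta)|\le4n$. For complex $|\zeta|\le4Z$, Eq. (D2) gives $|F(\zeta)|\le Cn2^K$. The Taylor polynomial of degree $K$ therefore approximates $F$ on $[0,Z]$ within $Cn2^{-K}\le C\epsilon n$.

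Markov's polynomial inequality bounds the derivative of this polynomial by $2K^2/Z$ times its maximum on $[0,Z]$. Hence $|F(1)-F(0)|\le C\epsilon n$.

*Shortening the stabilizers.* Let $\nu(\omega)$ count the sine branches. Since $e^{-2|\theta|}(\cos\theta+2|\sin\theta|)\le1$, we have $\sum_\omega|\Psi_\omega|2^\nu e^{-2\Theta}\le1$. Hölder's inequality and Eq. (D2) give

$$\sum_\omega|\Psi_\omega|2^{\nu/6}\le M.$$

Rounding preserves signs, so $\mathbb E|\Psi_\omega(x)|\le|\Psi_\omega(\theta)|$. Paths with more than $12K$ sines thus have expected total weight at most $C\epsilon n$ in the rounded energy.

Call a string *short* if it is a term of some $F_i$ or $K_{ij}$ times at most $12K$ generators with $x_j\ne0$. Consider the code generated by the signed short stabilizers of $|\phi\rangle$. Replace $|\phi\rangle$ by the maximally mixed state of this code. Every short string keeps its expectation value. The resulting output state $\varrho$ satisfies

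$$\mathbb E\operatorname{Tr}H\varrho\le E(\theta)+C\epsilon n.$$

*Describing the gates.* Draw independent bits $\xi_j$ with

$$\Pr[\xi_j=1]=\frac{|\sin\theta_j|}{\cos\theta_j+|\sin\theta_j|}\le|\theta_j|.$$

Propagate the $2n$ strings $X_i,Z_i$ together. At gate $j$, multiply every anticommuting string by $g_j$ if $\xi_j=1$. Each string follows the law of SPPS at $a=0$. Each step is an invertible linear map of $\mathbb F_2^{2n}$, so the strings remain a basis.

Let $n_j\ge1$ be the number of current strings that anticommute with $g_j$. Jensen's inequality in Eq. (1), summed over the basis, gives

$$0.8\sum_j|\theta_j|\,\mathbb En_j\le2n\ln M.$$

Record each gate with $x_j\ne0$ or $\xi_j=1$. Store $x_j$, $\xi_j$, a sign, and the $n_j$ indices of the anticommuting basis strings. These indices determine $g_j$ up to sign, and the record allows the basis to be updated. Since $n_j$ is independent of $(x_j,\xi_j)$, the expected record length is at most

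$$B=CnK\Delta^{-1}\log n.$$

Choose an outcome for which $\operatorname{Tr}H\varrho+\epsilon n\,(\text{record length})/B$ is at most its mean. This outcome has the required energy. Since $\|H\|\le4n$, its record has length at most $CB/\epsilon$.

The input code needs at most $n$ short generators, and hence $CnK\log n$ further bits. Let $\mathcal N$ contain all states with such descriptions. ∎

### 2. Comparison with product states

Fix a state $\varrho$ and $\epsilon\le1$. Let $y_i$ record the basis and outcome when qubit $i$ is measured in a random Pauli basis. If $T$ contains each vertex independently with probability $p$, then, with $\mathsf H$ the Shannon entropy,

$$\frac d{dp}\,\mathbb E\,\mathsf H(y_i\mid y_{T\setminus i})=-\sum_{j\ne i}\mathbb E\,I(y_i;y_j\mid y_{T\setminus\{i,j\}}).$$

Sum over $i$, integrate over $p\in[0,\epsilon^2]$, and apply Markov's inequality. This gives a set $T$, independent of $J$, with

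$$|T|\le3\epsilon^2n,\qquad\sum_{i\ne j\notin T}I(y_i;y_j\mid y_T)\le Cn/\epsilon^2.$$

Measure $T$, replace the conditional state of the other qubits by the product of its marginals, and average over outcomes. The result $\varrho^{\rm sep}$ is separable, so its energy is at least $E_{\rm prod}$. Its one-qubit marginals outside $T$ are those of $\varrho$.

For edges outside $T$, put $d_{ij}=\operatorname{Tr}K_{ij}(\varrho-\varrho^{\rm sep})$. The measurement is informationally complete, so Pinsker's inequality gives $d_{ij}^2\le C\,I(y_i;y_j\mid y_T)$. By Hoeffding's inequality, for every $u>0$,

$$\Pr\Bigl[\Bigl|D^{-1/2}\sum J_{ij}d_{ij}\Bigr|>u\epsilon n\Bigr]\le2\exp(-u^2\epsilon^4nD/C).\tag{D3}$$

By Eq. (D1), the terms touching $T$ change the energy by at most $C\epsilon n$.

For each integer $K\ge1$, take $\epsilon=(K^3\log_2n/D)^{1/6}$. If $\epsilon\ge1$, the claimed bound follows from Eq. (D1). Otherwise Lemma 6 applies and gives $\log|\mathcal N|\le C\epsilon^4nD$.

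Apply Eq. (D3) with a large constant $u$, and take a union bound over $\mathcal N$ and over the at most $n$ values of $K$. Except with probability $e^{-3n}$, every such state has energy at least $E_{\rm prod}-C\epsilon n$. Lemma 6 with $K=\lceil\log_2(2DM)\rceil$ finishes the proof. ∎

## Appendix E: Truncation crosses the barrier (Proof of Corollary 2)

Put $W_{ij}=J_{ij}/(3\sqrt D)$. A random $D\times D$ sign matrix has norm at most $3\sqrt D$, except with probability $e^{-\Omega(D)}$ [24]. So $\|W\|\le1$ on every block with probability $1-o(1)$.

For a product state with Bloch components $x_i,z_i$, the coupling energy is at least $-\frac12\sum_ix_i^2$. Also $1-z_i\ge x_i^2/2$. Hence $E_{\rm prod}=-n$, and item 1 follows from Theorem 2.

Apply to $|0^n\rangle$ the commuting rotations about $X_iY_j$, with $i$ on the left and $j$ on the right of each edge. For a $Z$ term, only the path with no sine has nonzero expectation. For $X_iX_j$, only the path with a single sine at edge $ij$ does, and it ends at $Z_j$. These paths never exceed weight two, which proves item 3. They give

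$$E(\theta)=-\sum_v\prod_{e\ni v}\cos\theta_e+\sum_{ij}W_{ij}\sin\theta_{ij}\prod_{i'\ne i}\cos\theta_{i'j}.$$

The gradient at zero is $W$, so a step of size $1/2$ gives $\theta=-W/2$. Each cosine product is then at least $71/72$, and

$$E\le-n+\frac n{72}-\frac n{36}\cdot\frac{215}{216}\cdot\frac{71}{72}\le-n-\frac n{80}.$$

Each string in the definition of $M$ branches at no more than $D$ gates. Therefore $M\le(1+1/(3\sqrt D))^D\le e^{\sqrt D/3}$, which proves item 2. ∎
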